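\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sk}{\operatorname{sk}}

\title{An asymptotically optimal in-place unitary Fourier transform\\ for every length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated Fourier Transforms remove the jumps in the cost of the FFT by replacing the Discrete Fourier Transform (DFT) with a different linear map. We show that, over the complex numbers and to leading order, the DFT itself has no such jumps. For all lengths $n$, primes included, the normalized DFT is an exact product of $(\frac12+o(1))\,n\log_2 n$ unitary butterflies acting on the $n$ input coordinates alone. This matches Ailon's lower bound, leading constant included. The butterflies are chosen in advance for each $n$, and the cost of finding them is not counted. The sharp constant uses OpenAI's recent theorem on linear Fourier circuits of size $o(n\log n)$. Without that theorem our proof gives $O(n\log n)$.
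\end{abstract}

\section{Introduction}

Let $F_n$ be the unitary matrix with entries $n^{-1/2}\exp(2\pi ijk/n)$, $0\le j,k<n$. When $n$ is a power of two, the radix-2 Fast Fourier Transform (FFT) \cite{CT} overwrites a vector $x$ with $F_nx$ using $\frac12n\log n$ butterflies and a permutation. All logarithms are to base 2. A normalized butterfly is an example of a {\em gate}: a unitary map that acts on two coordinates and fixes the others. For an $n\times n$ unitary $U$, let $G(U)$ be the least number of gates on $\C^n$ whose product is $U$. Such a product uses no workspace, never amplifies an error, and describes an optical network of beam splitters \cite{Reck}. Ailon \cite{Ailon} proved that $G(F_n)\ge\frac12n\log n$, so at powers of two the FFT is optimal in this model up to $O(n)$.

Van der Hoeven's Truncated Fourier Transform (TFT) \cite{vdH} achieves the operation count of the radix-2 FFT at every length. Harvey and Roche \cite{HR} made it in-place at the cost of a constant factor. Arnold \cite{Arnold}, building on Mateer \cite{Mateer} and Sergeev \cite{Sergeev}, gave an in-place TFT with $\frac12n\log n+O(n)$ multiplications, and Coxon \cite{Coxon} reduced the linear term. These algorithms evaluate a polynomial at $n$ roots of unity of power-of-two order. That suffices for polynomial multiplication, but for general $n$ the map they compute is neither $F_n$ nor a multiple of a unitary.

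For $F_n$ itself, the cost of the known factorizations into gates depends on the arithmetic of $n$. Mixed-radix FFTs need small prime factors. Rader's method \cite{Rader} replaces a prime length $p$ by two transforms of length $p-1$, and so loses a factor of two at each level of recursion. Bluestein's method \cite{Bluestein} pads the input and is not unitary. Amplitude amplification, as used by Mosca and Zalka \cite{MZ} for quantum circuits, restores unitarity but requires auxiliary coordinates. OpenAI \cite{OAI} factor $F_n$ on exactly $n$ coordinates into $O(\log^4n)$ layers, but their two-coordinate maps are not unitary. We are not aware of an earlier proof that $G(F_n)=O(n\log n)$ for all $n$.

We determine $G(F_n)$ asymptotically.

\begin{Thm}\label{thm:main}
As $n\to\infty$ through all integers,
\[
G(F_n)=\left(\tfrac12+o(1)\right)n\log n .
\]
\end{Thm}

The upper bound relies on one recent result, the main theorem of the preprint \cite{OAI}, which we state as theorem \ref{thm:oai}. The bound $O(n\log n)$ does not rely on it (remark \ref{rem:elementary}). Theorem \ref{thm:main} concerns the existence of an exact factorization. Unlike the TFT algorithms above, we do not generate the constants in $O(1)$ space. We do not estimate the $o(1)$ term, and we make no claim of practicality.

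The proof conjugates $F_n$ by a block transform $W$, made of FFTs of length about $\sqrt n$. The matrices $W$ and $W^{-1}$ cost $\frac14n\log n+O(n)$ gates each. We show that everything between them can be done exactly, and in place, with $o(n\log n)$ gates. Sections \ref{sec:dil} and \ref{sec:conv} allow workspace, and show that certain convolutions need only $o(n\log n)$ gates. In section \ref{sec:inplace} we cut banded unitaries into pieces small enough that the rest of the array can serve as their workspace. In section \ref{sec:new} we write $F_n$ in terms of boundedly many such pieces. Section \ref{sec:other} gives two consequences.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Discrete Fourier Transform}

We write $e(x)=\exp(2\pi ix)$, index the coordinates of $\C^n$ by $\Z_n$, and denote the standard basis by $\delta_j$. The shift and the reflection are given by $Z\delta_j=\delta_{j+1}$ and $R\delta_j=\delta_{-j}$. We write $Z_n$ for the shift when its order matters. The matrix $R$ commutes with $F_n$, and $F_n=RF_n^{-1}$. Vectors with $Rx=x$ are {\em even}, and those with $Rx=-x$ are {\em odd}. The circulant with {\em symbol} $f$ is
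\[
C_n(f)=F_n^{-1}\diag\big(f(k/n)\big)_{0\le k<n}F_n .
\]
For a Laurent polynomial $a$, the circulant $a(Z)$ has symbol $a(e(\xi))$.

The sequence $\gamma_j=e\big(j(j-n)/(2n)\big)$ is even and $n$-periodic, and satisfies $\gamma_{j+k}=\gamma_j\gamma_ke(jk/n)$. Put
\[
D=\diag(\gamma_j),\qquad \Gamma=F_n^{-1}DF_n .
\]

\begin{Lem}\label{lem:chirp}
There is a scalar $\kappa$ of modulus one such that
\begin{equation}\label{eq:chirp}
\kappa F_n=D\,\Gamma D=D^2\,\Gamma D\Gamma^{-1}.
\end{equation}
\end{Lem}

\begin{proof}
The first identity is Bluestein's. With $g=\sum_k\gamma_k$ we have $\sum_k\gamma_ke(km/n)=g/\gamma_m$. Hence $\Gamma_{jl}=g/(n\gamma_{l-j})=g\,e(jl/n)/(n\gamma_j\gamma_l)$, and we take $\kappa=g/\sqrt n$. As $D$ commutes with $R$, we have $F_nDF_n^{-1}=\Gamma$. Substituting $\Gamma=\kappa D^{-1}F_nD^{-1}$ then gives $\Gamma D\Gamma^{-1}=D^{-1}\Gamma D$, which is the second identity.
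\end{proof}

\subsection{The Fast Fourier Transform}

A {\em monomial} unitary, that is, a permutation matrix times a diagonal unitary, costs $O(n)$ gates. Suppose $N=MM'$. Write the input index as $j=j_0+Mj_1$ and the output index as $k=k_0+M'k_1$, with $0\le j_0,k_1<M$ and $0\le j_1,k_0<M'$. Ordering these pairs as $(j_0,j_1)$ and $(k_1,k_0)$, we have the Cooley--Tukey identity
\begin{equation}\label{eq:CT}
F_N=(F_M\otimes I)\,\Theta\,(I\otimes F_{M'}),\qquad \Theta=\diag\big(e(j_0k_0/N)\big).
\end{equation}
For $N$ a power of two, absorbing the twiddle factors into the butterflies gives $G(F_N)\le\frac12N\log N+O(N)$.

\begin{Thm}[Ailon, \cite{Ailon}]\label{thm:ailon}
If all entries of an $n\times n$ unitary $U$ have modulus $n^{-1/2}$, then $G(U)\ge\frac12n\log n$.
\end{Thm}

Ailon states this for the Fourier matrix, and his argument applies as it stands. The entropy $-\sum_{j,k}|U_{jk}|^2\log|U_{jk}|^2$ is $0$ at the identity and $n\log n$ at $U$. In each column, the two entries touched by a gate keep their total squared modulus $t$, and contribute between $-t\log t$ and $t-t\log t$. The numbers $t$ sum to $2$, so a gate changes the entropy by at most $2$.

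\subsection{Linear circuits}

A {\em linear circuit} is a straight-line program whose operations are additions, subtractions and multiplications by fixed complex scalars. Neither the scalars nor the storage are restricted. Let $\mathcal L(m)$ be the least number of operations in a linear circuit for $\sqrt m\,F_m$.

\begin{Thm}[OpenAI, main theorem of \cite{OAI}]\label{thm:oai}
$\displaystyle\liminf_{m\to\infty}\mathcal L(m)/(m\log m)=0$.
\end{Thm}

By theorem \ref{thm:ailon}, no such saving is possible with gates. We use theorem \ref{thm:oai} only for correction terms of very small norm. These terms are what make our factorization exact.

\section{Dilations}\label{sec:dil}

\subsection{Notation}

A matrix $A$ has a {\em dilation} of {\em width} $w$, {\em size} $g$ and {\em scale} $\lambda>0$ if $\lambda A$ is a submatrix, with rows and columns in any order, of a product of $g$ gates on $w$ coordinates. In other words, if we place $x$ on certain input coordinates and zeros elsewhere, the gates leave $\lambda Ax$ on certain output coordinates. Dilations are the analogue, for gates on coordinates, of the block encodings of quantum computing \cite{GSLW}, and they obey similar rules.

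\begin{enumerate}
\item[(D1)] Taking the adjoint, or permuting or deleting rows and columns, does not change the parameters. A zero row or column costs one more coordinate.
\item[(D2)] The scale can be lowered at will, by mixing each input coordinate with a new zero coordinate.
\item[(D3)] In a product, widths and sizes add and scales multiply. To see this, identify the outputs of one dilation with the inputs of the next, and keep all other coordinates distinct. In a direct sum of dilations of equal scale, widths and sizes add.
\item[(D4)] A sum $A+B$ is the product $(I\ \ I)(A\oplus B)(I\ \ I)^*$, and $(I\ \ I)$ has a dilation of scale $1/\sqrt2$ with one gate per row.
\item[(D5)] A $p\times q$ matrix of norm at most $1/\lambda$ has a dilation of scale $\lambda$, width $p+q$ and size $O((p+q)^2)$. Indeed, a contraction is a corner of a unitary of order $p+q$, which Givens elimination factors into gates.
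\end{enumerate}

\subsection{Clearing the workspace}

A dilation leaves garbage behind. We need two ways of removing it. The first is oblivious amplitude amplification \cite{BCCKS}.

\begin{Lem}\label{lem:amplify}
Let $U$ be a unitary with a dilation of width $w$, size $g$ and scale $\lambda$. Then $U\oplus U_*$ is a product of $O((g+w)/\lambda)$ gates, for some unitary $U_*$ of order at most $w$.
\end{Lem}

\begin{proof}
Lower the scale to $\sin\vartheta$, where $\vartheta=\pi/(4t+2)$ and $t=O(1/\lambda)$ is an integer. Permute so that the input and output coordinates coincide, and call the resulting unitary $V$. Let $\Sigma$ be $1$ on these coordinates and $-1$ on the others.

For a unit input $x$, write $Vx=\sin\vartheta\,Ux+\cos\vartheta\,y$ and $V^*Ux=\sin\vartheta\,x+\cos\vartheta\,x'$. Here $x'$ and $y$ are unit vectors that vanish on the input coordinates, and $Vx'=\cos\vartheta\,Ux-\sin\vartheta\,y$. It follows that $-V\Sigma V^*\Sigma$ rotates the plane of $y$ and $Ux$ by $2\vartheta$. Thus $(-V\Sigma V^*\Sigma)^tVx=Ux$. A unitary that maps a coordinate subspace onto itself is block diagonal.
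\end{proof}

The second way does not increase the scale appreciably, but its cost is independent of the scale.

\begin{Lem}\label{lem:clean}
Let $U$ be an $m\times m$ unitary with a dilation of width $w$, size $g$ and scale $\lambda\le\frac12$, and put $\mu=\sqrt{1-\lambda^2}$. There is a product of $O(g+w)$ gates on $w+m$ coordinates that maps an input $x$, padded with zeros, to $(\mu^2-\lambda^2)x$ on the input coordinates, $2\lambda\mu\,Ux$ on the $m$ new coordinates, and zero elsewhere.
\end{Lem}

\begin{proof}
Let $V$ be the dilation and $x$ a unit vector. Let $x_1$ be $x$ placed on the input coordinates, and $x_3$ be $Ux$ placed on the new ones. Placing $Ux$ on the output coordinates and applying $V^*$ gives a vector $v=\lambda x_1+\mu x_2$, where $x_2$ is a unit vector that vanishes on the input coordinates. Put $v'=\mu x_1-\lambda x_2$. Then $Vv'$ vanishes on the output coordinates.

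Consider the following operation: apply $V$, apply one fixed gate to each pair formed by an output coordinate and the corresponding new coordinate, and apply $V^*$. It fixes $v'$, and acts on the plane of $v$ and $x_3$ by that gate. Taking the gate to be a swap sends $x_1=\lambda v+\mu v'$ to $\lambda x_3+\mu v'$. Next, negate the old coordinates that are not inputs. This negates $x_2$, and gives
\[
\lambda x_3+2\lambda\mu^2v+\mu(\mu^2-\lambda^2)v'.
\]
The target $(\mu^2-\lambda^2)x_1+2\lambda\mu x_3$ is a unit vector with the same component along $v'$. A second use of the operation, with a rotation that depends only on $\lambda$, therefore reaches it.
\end{proof}

\subsection{A faint copy of the DFT}

\begin{Lem}\label{lem:faint}
For each $\eta>0$ there is a $c_\eta$ such that, for all sufficiently large powers of two $N$, the matrix $F_N$ has a dilation of width at most $4N$, size at most $\eta N\log N$ and scale at least $N^{-c_\eta}$.
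\end{Lem}

\begin{proof}
It suffices to obtain size $O(\eta N\log N)$ with an absolute constant. By theorem \ref{thm:oai}, fix $m_0$ with $\mathcal L(m_0)\le\eta m_0\log m_0$ and $\log m_0\ge2+1/\eta$. Let $m$ be the power of two with $m_0/4<m\le m_0/2$. By \eqref{eq:chirp}, $F_m$ is a Toeplitz matrix between two diagonal matrices. That Toeplitz matrix is a submatrix of a circulant of order $m_0$. Hence $F_m$ has a linear circuit with $O(\eta m\log m)$ operations.

We simulate this circuit by gates, keeping a fixed nonzero multiple of each computed value in a coordinate of its own. To perform an operation, split off a copy of each operand by mixing it with a new zero coordinate, then combine the copies with one gate. At the end, one more gate per output makes all the multiples equal and positive. This is a dilation of $F_m$ of width and size $O(\eta m\log m)$, whose scale is a positive constant depending on $\eta$.

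For a power of two $N$, repeated use of \eqref{eq:CT} writes $F_N$ as $\lfloor\log N/\log m\rfloor$ layers $I\otimes F_m$ and one layer of shorter FFTs, separated by monomial matrices. By (D3), for large $N$ this is a dilation of width and size $O(\eta N\log N)$ and scale $N^{-O_\eta(1)}$.

It remains to reduce the width. Apply \eqref{eq:CT} once with $M,M'\le\sqrt{2N}$. Perform the transforms of lengths $M$ and $M'$ one after another, using lemma \ref{lem:clean} with the dilations just built. Each layer writes to $N$ new coordinates. All the transforms share one workspace of $O(\sqrt N\log N)\le N$ coordinates, since each returns it to zero. The total size is $O(\eta N\log N)$, and the scale is again $N^{-O_\eta(1)}$.
\end{proof}

\section{Convolutions with $o(N\log N)$ gates}\label{sec:conv}

From now on we consider families of matrices with a parameter $N\to\infty$. A quantity is {\em negligible} if it is $O(N^{-r})$ for every $r$. A family of functions has {\em bounded derivatives} if, for each order, one bound holds for the whole family.

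A family of matrices is {\em light} if it has dilations of width $O(N)$, scale $\Omega(1)$ and size $o(N\log N)$. By (D1)--(D4), lightness is preserved by adjoints and by boundedly many sums and products. It is also preserved by direct sums of members of one light family, with the parameters added.

\begin{Rem}\label{rem:absolute}
Whenever we prove a family light, the constants in its {\em width} and {\em scale} will be absolute. Bounds on derivatives and other fixed parameters affect only the rate in the $o(\cdot)$ and how large $N$ must be. This matters in section \ref{sec:inplace}, where the width has to fit inside the array.
\end{Rem}

\subsection{Negligible terms}

\begin{Lem}\label{lem:tiny}
Let $A$ be a product of boundedly many matrices with $O(N)$ rows and columns, each of which is
\begin{enumerate}
\item[(i)] a submatrix of a monomial unitary, or
\item[(ii)] a direct sum of matrices $F_m^{\pm1}$, where each $m$ is $1$ or a power of two with $m\ge N^{1/3}$, or
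\item[(iii)] a direct sum of blocks of bounded size and negligible norm.
\end{enumerate}
If at least one factor has type (iii), then $A$ is light.
\end{Lem}

\begin{proof}
Fix $\eta>0$. By lemma \ref{lem:faint}, factors of type (ii) have dilations of width $O(N)$, size $O(\eta N\log N)$ and scale $N^{-O_\eta(1)}$. By (D5), a factor of type (iii) has a dilation of width and size $O(N)$ and scale $N^r$, for any fixed $r$. So for large $N$ the product has scale at least $1$. Now let $\eta$ tend to zero slowly.
\end{proof}

\subsection{Smooth symbols}

We need circulants in $\nu\in\{1,2\}$ dimensions, with symbols that may be row vectors of a fixed length $L$. Let $m_1,\dots,m_\nu$ be powers of two, let $N=Lm_1\cdots m_\nu$, and assume $m_i\ge N^{1/3}$. With $F=F_{m_1}\otimes\dots\otimes F_{m_\nu}$, put
\[
C(f)=F^{-1}\Big(\bigoplus_{0\le k_i<m_i}f(k_1/m_1,\dots,k_\nu/m_\nu)\Big)(F\otimes I_L).
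\]

\begin{Lem}\label{lem:periodic}
If $f:\R^\nu/\Z^\nu\to\C^{1\times L}$ has bounded derivatives and Euclidean norm at most $1$, then $C(f)$ is light.
\end{Lem}

\begin{proof}
Fix $0<\eta<\frac14$, and let $B$ be the power of two in $[N^\eta,2N^\eta)$. For large $N$ it satisfies $4B\mid m_i$. Truncate the Fourier series of $f$ to exponents in $[-B,B]^\nu$, and call the result $f_B$. Then $f-f_B$ is negligible, so $C(f-f_B)$ is light by lemma \ref{lem:tiny}.

The matrix $C(f_B)$ is a convolution with a kernel supported in $[-B,B]^\nu$, which we compute by overlap-add. Cut the input into cubes of side $B$. The image of one cube lies in a cube of side $3B$, and is given by a cyclic convolution of period $4B$. As $\|f_B\|\le2$, ordinary FFTs and (D5) give this convolution a dilation of scale $\frac12$, width $O(LB^\nu)$ and size $O(LB^\nu\log B+L^2B^\nu)$. Cubes whose positions agree modulo $4$ have disjoint images. Thus $C(f_B)$ is a sum of $4^\nu$ direct sums, of total size $O(\eta N\log N)$. Again $\eta$ is arbitrary.
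\end{proof}

Next we drop periodicity. The symbol may then jump at the boundary of the unit cube, and the kernel decays slowly.

\begin{Lem}\label{lem:jump}
If $f:[-1,2]^\nu\to\C$ has bounded derivatives and $|f|\le1$, then $C(f)$ is light.
\end{Lem}

\begin{proof}
We first treat $C_m(\sigma)$, where $\sigma$ is the $1$-periodic function equal to $e(-\xi/2)$ on $[0,1)$. Fix a power of two $L\ge2$. Choose smooth $1$-periodic functions $\chi$ and $p$ with values in $[0,1]$, both supported in the arc $|\xi|<1/(2L)$, such that $\chi=1$ near $0$ and $p\chi=\chi$. The circulant $C_m(\sigma(1-\chi))$ is light by lemma \ref{lem:periodic}.

Define the $(m/L)\times m$ matrix $\Delta$ by
\[
(F_{m/L}\Delta x)_k=p(k/m)\,(F_mx)_k,\qquad -m/(2L)\le k<m/(2L).
\]
Then $C_m(\sigma\chi)=\Delta^*C'\Delta$, where $C'$ is a circulant of order $m/L$ and norm at most $1$. Split $x$ into its $L$ subsequences of stride $L$. By \eqref{eq:CT}, $\Delta$ becomes the circulant with row-vector symbol
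\[
L^{-1/2}\,p(y/L)\,\big(e(ty/L)\big)_{0\le t<L},\qquad |y|\le\tfrac12 .
\]
This symbol has norm at most $1$ and vanishes near $y=\pm\frac12$, so $\Delta$ is light by lemma \ref{lem:periodic}. Two ordinary FFTs give $C'$ a dilation of scale $1$ and size $O((m/L)\log m)$. The width and scale so obtained for $C_m(\sigma)$ do not depend on $L$, and $L$ is arbitrary. Hence $C_m(\sigma)$ is light.

Now let $E_m$ be the map that applies $F_m$, appends $m$ zeros, and applies $F_{2m}^{-1}$. The entries of $E_mx$ in even positions form $x/\sqrt2$, and those in odd positions form $C_m(\sigma)x/\sqrt2$. So $E_m$ is light, and so is $E=E_{m_1}\otimes\dots\otimes E_{m_\nu}$. Multiply $f$ by a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]^\nu$ and supported in $(-\frac12,\frac32)^\nu$. Extend the result with period $2$ to a function $\tilde f$. Then $C(f)=E^*C''E$, where $C''$ is the circulant with lengths $2m_i$ and symbol $\tilde f(2\xi)$. Lemma \ref{lem:periodic} applies to $C''$.
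\end{proof}

\begin{Cor}\label{cor:phase}
Let $\psi$ be a real function on $[-1,2]$ such that $\psi''$ is bounded and has bounded derivatives. Then $C_m(e(\psi))$ is light, for $m$ a power of two.
\end{Cor}

\begin{proof}
Subtract $\psi(0)+uy$ from $\psi(y)$, where $u=\lfloor\psi'(0)\rfloor$. This removes a scalar and the shift $Z^u$, and lemma \ref{lem:jump} applies to what is left.
\end{proof}

\subsection{Oscillating symbols}

For the rest of the paper, $M$ is the power of two with $\sqrt n/2<M\le\sqrt n$. For a power of two $N=\Theta(n)$, let $W_N$ apply $F_M$ to each block $\{tM,\dots,tM+M-1\}$ of $\Z_N$. The next lemma is an exact, gate-counting form of the principle that oscillatory operators are nearly sparse in a basis of wave packets \cite{CF}.

\begin{Lem}\label{lem:osc}
Let $\varphi$ be a real function with $\varphi^{(r)}=O_r(n)$ on $[-1,2]$ for all $r\ge2$. Then $W_NC_N(e(\varphi))W_N^{-1}$ is light.
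\end{Lem}

\begin{proof}
Put $M'=N/M$ and use the indexing of \eqref{eq:CT}, so that $W_N=F_M\otimes I$. Let $W'=I\otimes F_{M'}^{-1}$ act on the index $k_0$. Then
\[
Y=W'F_NW_N^{-1}=(F_M\otimes F_{M'}^{-1})\,\Theta\,(F_M^{-1}\otimes F_{M'}).
\]
Up to permutations, $Y$ is the two-dimensional circulant with symbol $e(y_1y_2)$, so it is light by lemma \ref{lem:jump}. Moreover,
\[
W_NC_N(e(\varphi))W_N^{-1}=Y^*\Big(\bigoplus_{0\le k_1<M}C_{M'}(e(\psi_{k_1}))\Big)Y,
\qquad \psi_{k_1}(y)=\varphi\Big(\frac{k_1+y}{M}\Big).
\]
For $r\ge2$ we have $\psi_{k_1}^{(r)}=O_r(n/M^r)=O_r(1)$, and corollary \ref{cor:phase} applies.
\end{proof}

\section{In-place methods}\label{sec:inplace}

\subsection{The block transform}

We now define a block transform $W$ on $\C^n$ for arbitrary $n$. Its {\em blocks} are the sets $\{tM+1,\dots,tM+M\}$ with $t\ge0$ and $tM+M<n/2$, together with their mirror images under $j\mapsto-j$. On a block of the first kind, $W$ acts as $F_M$. On the mirror image it acts in the mirrored way, so that $W$ commutes with $R$. It fixes the remaining coordinates, of which there are at most $2M$. On a mirrored block listed in increasing order, $W$ is a monomial unitary times $F_M$. We have
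\begin{equation}\label{eq:W}
G(W)\le\tfrac12n\log M+O(n)\le\tfrac14n\log n+O(n).
\end{equation}

An {\em arc} is a set of consecutive residues. The next lemma allows us to move an arc from one cyclic array to another without regard to the alignment of blocks.

\begin{Lem}\label{lem:move}
Let $N=\Theta(n)$ be a power of two. Suppose $\iota:\C^n\to\C^N$ translates an arc of $\Z_n$ onto an arc of $\Z_N$ and annihilates the other coordinates. Then $W_N\iota W^{-1}$, with its zero columns deleted, is light.
\end{Lem}

\begin{proof}
Split the arc into an absolutely bounded number of pieces, each of which is a run of whole blocks or has length at most $2M$. A short piece contributes a contraction with $O(M)$ nonzero rows and columns. By (D5), this costs $O(M^2)=O(n)$ gates.

On a run of whole blocks, write $\iota=Z_N^u\iota'$, where $\iota'$ maps blocks of $W$ to blocks of $W_N$. Then $W_N\iota'W^{-1}$ is a submatrix of a monomial unitary, and $W_NZ_N^uW_N^{-1}$ is light by lemma \ref{lem:osc} with $\varphi(\xi)=u\xi$.
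\end{proof}

\subsection{Borrowing workspace from the array}

A unitary on $\C^n$ is {\em supported} on $S$ if it fixes $\delta_j$ for all $j\notin S$. Let $\mathcal G_S$ be the set of families of unitaries $U$, supported on $S$, such that $U|_S\oplus U_*$ is a product of $o(n\log n)$ gates for some unitary $U_*$ of order $\lfloor n/8\rfloor$. This is a group. It contains the permutations of $S$, and it grows with $S$.

We call $U$ {\em local} if $U\in\mathcal G_S$ for some $S$ with $|S|\le n/8$. By lemma \ref{lem:amplify}, it is enough that $U|_S$ have a dilation of width at most $n/8$, scale $\Omega(1)$ and size $o(n\log n)$. We call $U$ {\em good} if $WUW^{-1}$ is a product of $O(1)$ local unitaries. Good unitaries also form a group.

Running a local unitary with other array entries as its workspace damages those entries, by the unknown map $U_*$. In a commutator $[X,Y]=XYX^{-1}Y^{-1}$ the damage cancels. Borrowed memory is restored in a similar spirit in catalytic computation \cite{BCKLS}.

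\begin{Lem}\label{lem:comm}
If $X$ and $Y$ are good, then $G(W[X,Y]W^{-1})=o(n\log n)$.
\end{Lem}

\begin{proof}
First suppose $U,V\in\mathcal G_S$ with $|S|\le n/4$. Choose two disjoint sets of $\lfloor n/8\rfloor$ coordinates outside $S$. Then
\begin{equation}\label{eq:comm}
[\,U|_S\oplus U_*\oplus I,\ V|_S\oplus I\oplus V_*\,]=[U,V]|_S\oplus I\oplus I,
\end{equation}
so $G([U,V])=o(n\log n)$.

Now write $WXW^{-1}$ and $WYW^{-1}$ as products of local unitaries. This expresses their commutator as a product $U_1\cdots U_t$ with $t=O(1)$, where $U_i\in\mathcal G_{S_i}$ and $|S_i|\le n/8$. Fix a set $\mathcal B$ of $\lfloor n/8\rfloor$ coordinates. Choose a permutation $\pi_i$ of $S_i\cup\mathcal B$ that maps $S_i$ into $\mathcal B$, making the same choice for a factor and for its inverse. Put
\[
\tilde U_i=\pi_iU_i\pi_i^{-1},\qquad P_i=\tilde U_1\cdots\tilde U_i,\qquad P_0=I.
\]
All of these lie in $\mathcal G_{\mathcal B}$. Since $U_i=[U_i,\pi_i]\tilde U_i$, we have
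\[
U_1\cdots U_t=\Big(\prod_{i=1}^tP_{i-1}[U_i,\pi_i]P_{i-1}^{-1}\Big)P_t .
\]
The $i$-th factor in parentheses is a commutator of two elements of $\mathcal G_{S_i\cup\mathcal B}$. By our choice of the $\pi_i$, the last factor $P_t$ is a commutator of two elements of $\mathcal G_{\mathcal B}$. So \eqref{eq:comm} applies to each of the $t+1$ factors.
\end{proof}

\begin{Lem}\label{lem:easy}
The following unitaries are good.
\begin{enumerate}
\item[(a)] A diagonal unitary whose entries on each block have the form $e(\beta_2j^2+\beta_1j+\beta_0)$, with real coefficients and $\beta_2=O(1/n)$.
\item[(b)] A unitary that applies the same gate to every pair $(j,-j)$ with $0<j<n/2$, and acts diagonally on the fixed points of $R$.
\end{enumerate}
\end{Lem}

\begin{proof}
In case (a), the conjugate by $W$ is block diagonal. Each block is light by corollary \ref{cor:phase}, as $\beta_2M^2=O(1)$. Collect the blocks and the remaining coordinates into $O(1)$ groups, each small enough that its direct sum has width at most $n/8$. In case (b), the unitary commutes with $W$ and is a product of $O(n)$ gates on disjoint coordinates, which we group in the same way.
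\end{proof}

In particular, $D$ and $J=(I+iR)/\sqrt2$ are good.

\subsection{Cutting a banded unitary into local pieces}

A scalar convolution with a finite kernel is unitary on $\Z$ only if it is a multiple of a shift. Allowing a reflection gives a much richer supply, the one used in quantum signal processing \cite{LYC,CDGHS}.

Let the infinite dihedral group be generated by involutions $s_0$ and $s_1$, and put $z=s_1s_0$. In its group algebra, consider
\begin{equation}\label{eq:Q}
Q=a(z)+i\,b(z)s_0,
\end{equation}
where $a$ and $b$ are Laurent polynomials with real coefficients. As $s_0zs_0=z^{-1}$, we have
\[
QQ^*=Q^*Q=a(z)a(1/z)+b(z)b(1/z).
\]
Put $d=\lfloor n/K\rfloor$, where $K$ is a large absolute constant fixed in the proof of the next lemma. We call $Q$ {\em admissible} if
\begin{enumerate}
\item[(i)] $QQ^*=1$, and the exponents of $a$ and $b$ lie in $[-d,d]$;
\item[(ii)] $b(e(\xi))$ and $a(e(\xi))-e(\varphi(\xi))$ are negligible, uniformly in $\xi$, for some real $1$-periodic $\varphi$ with $\varphi^{(r)}=O_r(n)$ for all $r\ge1$.
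\end{enumerate}

\begin{Lem}\label{lem:cut}
If $Q$ is admissible and $c$ is any integer, then $a(Z)+i\,b(Z)Z^cR$ is good.
\end{Lem}

\begin{proof}
This matrix is the image of $Q$ under the action $s_0(j)=c-j$, $s_1(j)=c+1-j$ on $\Z_n$. Join each $j$ to $s_0(j)$ and $s_1(j)$. The resulting graph is connected, and each vertex has at most two neighbours. One of $c$ and $c+1$ is even, so some vertex is fixed by an involution. Hence the graph is a path, with loops at its ends.

The dihedral group also acts on any segment $S$ of this path: we let $s_i$ fix $j\in S$ whenever $s_i(j)\notin S$. Let $Q[S]$ be the image of $Q$ under this action, extended by the identity outside $S$. It is unitary by (i).

{\em Step 1: factoring.} The group elements in $Q$ and $Q^*$ are words of length at most $\ell=2d+1$ in $s_0$ and $s_1$. Let $S$ and $S'$ be adjacent segments with $|S'|\ge5\ell$, and consider
\[
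U=Q[S\cup S']\,\big(Q[S]\,Q[S']\big)^{-1}.
\]
The matrices $Q[S\cup S']$ and $Q[S]Q[S']$ agree on vectors supported farther than $\ell$ from the edge between $S$ and $S'$. So $U\delta_j=\delta_j$ if $j$ is farther than $2\ell$ from that edge. For the other $j$, the vector $U\delta_j$ depends only on the graph within distance $4\ell$ of the edge. Therefore $U$ does not change when $S'$ is extended away from $S$.

Cut the path into consecutive segments $S_1,\dots,S_p$, each with between $5\ell$ and $10\ell$ vertices, so that $p=O(K)$. Put $\bar S_i=S_i\cup\dots\cup S_p$. Comparing $S'=S_{i+1}$ with $S'=\bar S_{i+1}$ gives
\[
Q[\bar S_i]=Q[S_i\cup S_{i+1}]\;Q[S_{i+1}]^{-1}\;Q[\bar S_{i+1}].
\]
This is an exact version of the overlapping decomposition of Haah, Hastings, Kothari and Low \cite{HHKL}. By induction, it suffices to show that $WQ[S]W^{-1}$ is local for each segment $S$ whose cardinality $m$ lies between $5\ell$ and $20\ell$.

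{\em Step 2: the shape of $Q[S]$.} The action on $S$ is transitive, and an endpoint is fixed by one of the $s_i$. Hence $z$ permutes $S$ in a single cycle. The walk $j\mapsto s_0(j)\mapsto j+1$ leaves $S$ for at most two elements $j\in S$, one for each end of the segment. For all other $j$ we still have $z(j)=j+1$. So we may number $S$ by $0,\dots,m-1$ along the cycle, in such a way that $S$ consists of at most two arcs of $\Z_n$, each numbered consecutively. On $S$ we then have
\[
Q[S]=a(Z_m)+i\,b(Z_m)P
\]
for a permutation matrix $P$.

Let $N$ be the power of two with $3m\le N<6m$. For $t\in\{-1,0,1\}$, let $\iota_t$ send the $j$-th element of $S$ to $j+tm\in\Z_N$, and annihilate the coordinates outside $S$. As $d<m$, a comparison of entries gives
\begin{equation}\label{eq:wrap}
a(Z_m)=\sum_{t=-1}^{1}\iota_t^*\,a(Z_N)\,\iota_0,
\end{equation}
and likewise for $b$.

{\em Step 3: the cost.} Let $\hat S$ be the union of $S$ and the blocks that meet it. Then $|\hat S|\le m+4M$, and $WQ[S]W^{-1}$ is supported on $\hat S$. There it is a sum of three terms.

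The first term is the conjugate of \eqref{eq:wrap}, namely
\[
\sum_t\,(W_N\iota_tW^{-1})^*\,\big(W_Na(Z_N)W_N^{-1}\big)\,(W_N\iota_0W^{-1}).
\]
The outer factors are light by lemma \ref{lem:move}, applied to each of the two arcs. By (ii), $a(Z_N)$ is $C_N(e(\varphi))$ plus a circulant with negligible symbol. So the middle factor is light by lemmas \ref{lem:osc} and \ref{lem:tiny}. The second term is the conjugate of $i\,b(Z_m)P$. It is light by \eqref{eq:wrap} and lemma \ref{lem:tiny}, as $b$ is negligible. The third term is the conjugate of the projection onto $\hat S\setminus S$. It has $O(M)$ nonzero rows and columns, and so costs $O(n)$ gates by (D5).

Thus the restriction of $WQ[S]W^{-1}$ to $\hat S$ is light. By remark \ref{rem:absolute}, its width is at most an absolute constant times $N$, and $N<120\ell$. We fix $K$ so large that this width is at most $n/8$ for all large $n$.
\end{proof}

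\section{A new in-place factorization of the DFT}\label{sec:new}

We now show that $F_n$ is good. We begin with unitaries close to the identity, pass to circulants with odd phase, and then reach the chirp $\Gamma$, whose phase is even.

\subsection{Correcting a negligible error exactly}

Let $\mathcal A$ be the set of matrices $A=a(Z)+i\,b(Z)R$, where $a(Z)=\sum_{t\in\Z_n}a_tZ^t$ and $b(Z)=\sum_{t\in\Z_n}b_tZ^t$ have real coefficients. This is a real algebra, closed under adjoints. Put $\|A\|_1=\sum_t(|a_t|+|b_t|)$. The coefficients are the real and imaginary parts of the entries of $A$, so this norm is well defined. It is submultiplicative and invariant under adjoints, and it satisfies $\|A\|\le\|A\|_1\le2n\|A\|$.

\begin{Lem}\label{lem:near}
If $U\in\mathcal A$ is unitary and $\|U-I\|$ is negligible, then $U$ is good.
\end{Lem}

\begin{proof}
For a real vector $b$, define the unitary
\[
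\Psi(b)=\prod_{t=0}^{n-1}\exp(i\,b_tZ^tR)\in\mathcal A .
\]
Let $X=a(Z)+i\,b(Z)R\in\mathcal A$ be skew-Hermitian, which means that $Ra(Z)R=-a(Z)$. Then $i\,a(Z)R$ anticommutes with $R$, and so
\[
J\,(i\,a(Z)R)\,J^{-1}=J^2\,i\,a(Z)R=a(Z).
\]
Therefore the unitary $\Phi(X)=\Psi(b)\,J\Psi(a)J^{-1}$ satisfies
\[
\|\Phi(X)-I-X\|_1=O(\|X\|_1^2)\qquad\text{for }\|X\|_1\le1,
\]
with an absolute constant.

Write $\sk A=(A-A^*)/2$, and let $\varepsilon=\|U-I\|_1$, which is negligible. For large $n$, the continuous map $X\mapsto\sk U+X-\sk\Phi(X)$ sends the ball $\|X\|_1\le2\varepsilon$ of skew-Hermitian elements of $\mathcal A$ into itself. By Brouwer's theorem it has a fixed point $X$, and then $\sk\Phi(X)=\sk U$. A unitary $V$ with $\|V-I\|<1$ is determined by its skew part, since $V=\sk V+(I+(\sk V)^2)^{1/2}$. Hence $U=\Phi(X)$ exactly.

As $J$ is good, it remains to show that $\Psi(b)$ is good when $\sum_t|b_t|$ is negligible. Split the product into $O(K)$ runs of at most $d$ consecutive factors. The run that starts at $t=c$ is the image, under $z\mapsto Z$ and $s_0\mapsto Z^cR$, of
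\[
\prod_{t}\big(\cos b_{c+t}+i\sin b_{c+t}\;z^ts_0\big),
\]
where $t$ increases through an initial part of $[0,d)$. This element is unitary and has the form \eqref{eq:Q}. The exponents of $z$ in its expansion are alternating sums of increasing sequences in $[0,d)$, so they lie in $[-d,d]$. Its coefficients differ from those of $1$ by a negligible total amount. It is therefore admissible with $\varphi=0$, and lemma \ref{lem:cut} applies.
\end{proof}

\subsection{Circulants with odd phase}

\begin{Lem}\label{lem:odd}
Let $\varphi$ be real, odd and $1$-periodic, with $\varphi^{(r)}=O_r(n)$ for all $r\ge1$. Then $C_n(e(\varphi))$ is good.
\end{Lem}

\begin{proof}
Choose a constant positive integer $T$ such that $|\varphi'|\le Td/2$, and put $f=e(\varphi/T)$. As $\varphi$ is odd, the Fourier coefficients
\[
\hat f_t=\int_0^1e\big(\varphi(\xi)/T-t\xi\big)\,d\xi
\]
are real. For $|t|>d$, the phase has first derivative at least $|t|/2$ in absolute value, and its $r$-th derivative is $O_r(|t|)$. Repeated integration by parts gives $\hat f_t=O_r(|t|^{-r})$ for every $r$. Hence $\varepsilon=\sum_{|t|>d}|\hat f_t|$ is negligible.

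Put $a(z)=(1+\varepsilon)^{-1}\sum_{|t|\le d}\hat f_tz^t$. On the unit circle, $a$ is within $2\varepsilon$ of $f$, and $0\le1-a(z)a(1/z)\le4\varepsilon$. By the Fej\'er--Riesz theorem, there is a real Laurent polynomial $b$ with exponents in $[-d,d]$ such that
\[
b(z)b(1/z)=1-a(z)a(1/z).
\]
Then $|b|\le2\sqrt\varepsilon$ on the circle, so $a(z)+i\,b(z)s_0$ is admissible. By lemma \ref{lem:cut}, $V=a(Z)+i\,b(Z)R$ is good.

The circulant $C_n(e(\varphi))=C_n(f)^T$ is real, so it lies in $\mathcal A$. Since $\|V-C_n(f)\|$ is negligible, lemma \ref{lem:near} shows that $V^{-T}C_n(e(\varphi))$ is good.
\end{proof}

Conjugating a circulant by $\diag(e(hj/n))$, for an integer $h$, translates its symbol by $\pm h/n$. This diagonal matrix is good by lemma \ref{lem:easy}. So lemma \ref{lem:odd} also holds for the translates $\varphi(\xi\pm h/n)$.

\subsection{The chirp on even and odd vectors}

The symbol of $\Gamma$ is $e(q)$, where $q(\xi)=n\xi(\xi-1)/2$. We do not try to write $\Gamma$ as a product of circulants with odd phase. Instead we produce it on even and odd vectors separately.

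\begin{Lem}\label{lem:parity}
There are good unitaries $H_+$ and $H_-$ that commute with $R$, such that $H_+$ agrees with $\Gamma$ on even vectors and $H_-$ agrees with $\Gamma$ on odd vectors.
\end{Lem}

\begin{proof}
Fix a smooth, even, $1$-periodic function $\chi$ that equals $1$ within distance $\frac1{32}$ of $\frac12\Z$ and vanishes beyond distance $\frac1{16}$. Let $u$ be the even $1$-periodic function with
\[
u(\xi)=\chi(\xi)\,n\xi^2/2\ \text{ on }[0,\tfrac14],\qquad u(\xi)=\chi(\xi)\,q(\xi)\ \text{ on }[\tfrac14,\tfrac12].
\]
It is smooth, because $q(1-\xi)=q(\xi)$. Put $\beta=\lfloor n/8\rfloor/n$. The function $\varphi(\xi)=\frac12\big(u(\xi+\beta)-u(\xi-\beta)\big)$ is odd, and
\[
v(\xi)=\varphi(\xi-\beta)-\varphi(\xi+\beta)=u(\xi)-\tfrac12u(\xi+2\beta)-\tfrac12u(\xi-2\beta)
\]
is even. By lemma \ref{lem:odd} and the observation after it, $C_n(e(v))$ is good. For large $n$, we have $v=u$ within distance $\frac1{32}$ of $\frac12\Z$.

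Let $\theta$ be the odd $1$-periodic function that equals $q-v$ on $[0,\frac12]$. It equals $-n\xi/2$ on $[0,\frac1{32}]$ and $0$ on $[\frac{15}{32},\frac12]$. So it is smooth and satisfies the hypotheses of lemma \ref{lem:odd}. Fix also a smooth, odd, $1$-periodic function $\alpha$ that equals $\frac18$ on $[\frac1{32},\frac{15}{32}]$. Define
\[
\Pi=C_n(e(\alpha))\,J,\qquad H_\pm=C_n(e(v))\;\Pi\;C_n(e(\pm\theta))\;\Pi^{-1}.
\]
All these factors are good.

Conjugate by $F_n$, which commutes with $R$ and $J$. Each factor then acts separately on the pairs of frequencies $(k,-k)$. Take $0<k<n/2$, and evaluate all functions at $k/n$. We claim that
\[
\Pi\,\diag\big(e(\theta),e(-\theta)\big)\,\Pi^{-1}
\]
has eigenvalue $e(\theta)$ on $(1,1)$ and eigenvalue $e(-\theta)$ on $(1,-1)$. If $k/n\in[\frac1{32},\frac{15}{32}]$, then
\[
\Pi=\frac1{\sqrt2}\begin{bmatrix}e(\frac18)&0\\0&e(-\frac18)\end{bmatrix}\begin{bmatrix}1&i\\i&1\end{bmatrix}
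=\frac1{\sqrt2}\begin{bmatrix}e(\frac18)&e(\frac38)\\e(\frac18)&-e(\frac38)\end{bmatrix},
\]
and the claim follows. Otherwise $\theta$ is $-k/2$ or $0$. Then $e(\theta)=e(-\theta)$, the diagonal matrix is scalar, and the claim holds whatever $\Pi$ is.

Thus $H_\pm$ multiplies $(1,1)$ by $e(v\pm\theta)$ and $(1,-1)$ by $e(v\mp\theta)$, and $e(v+\theta)=e(q)=\gamma_k$. The unpaired frequencies, $k=0$ and possibly $k=n/2$, carry only even vectors. There $\theta=0$ and $e(v)=\gamma_k$.
\end{proof}

\begin{Lem}\label{lem:good}
$F_n$ is good.
\end{Lem}

\begin{proof}
Let $D_+$ act as $D$ on even vectors and as the identity on odd vectors, and put $D_-=DD_+^{-1}$. Let $\Lambda$ apply $F_2$ to each pair $(j,-j)$ with $0<j<n/2$. Then $\Lambda D_+\Lambda$ is diagonal, with entries $\gamma_j$ for $0\le j\le n/2$ and $1$ elsewhere. So $D_+$ and $D_-$ are good by lemma \ref{lem:easy}.

By lemma \ref{lem:parity}, $H_+D_+H_+^{-1}$ equals $\Gamma D\Gamma^{-1}$ on even vectors and the identity on odd vectors. For $H_-D_-H_-^{-1}$ the roles are reversed. Now \eqref{eq:chirp} gives
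\[
F_n=\kappa^{-1}D^2\;H_+D_+H_+^{-1}\;H_-D_-H_-^{-1},
\]
which is a product of good unitaries.
\end{proof}

\subsection{The complete transform}

Lemma \ref{lem:comm} applies only to commutators. But by \eqref{eq:chirp} and the definition of $\Gamma$,
\begin{equation}\label{eq:final}
\kappa F_n=D\,F_n^{-1}DF_n\,D=D\;[F_n^{-1},D]\;D^2 .
\end{equation}
This gives the following procedure.

\begin{center}
\fbox{\begin{minipage}{0.86\linewidth}
{\bf Procedure} UnitaryDFT$(\mathbf a,n)$

{\bf Input:} an array $\mathbf a$ of length $n$ containing $x\in\C^n$.

{\bf Result:} $\mathbf a$ contains $F_nx$.
\begin{enumerate}
\item $\mathbf a\longleftarrow D^2\mathbf a$
\item $\mathbf a\longleftarrow W\mathbf a$
\item $\mathbf a\longleftarrow W[F_n^{-1},D]W^{-1}\mathbf a$, using the gates of lemma \ref{lem:comm}
\item $\mathbf a\longleftarrow W^{-1}\mathbf a$
\item $\mathbf a\longleftarrow\kappa^{-1}D\mathbf a$
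\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[\bf Proof of theorem \ref{thm:main}]
The procedure is correct by \eqref{eq:final}. Steps 1 and 5 take $O(n)$ gates. Steps 2 and 4 together take at most $\frac12n\log n+O(n)$ gates, by \eqref{eq:W}. The matrices $F_n^{-1}$ and $D$ are good by lemmas \ref{lem:good} and \ref{lem:easy}, so step 3 takes $o(n\log n)$ gates by lemma \ref{lem:comm}. The lower bound is theorem \ref{thm:ailon}.
\end{proof}

\begin{Rem}\label{rem:elementary}
Theorem \ref{thm:oai} enters only through lemma \ref{lem:faint}, which is used only in lemma \ref{lem:tiny}. Suppose we use the radix-2 FFT there instead. Then lemma \ref{lem:tiny} holds with size $O(N\log N)$ and the same width and scale. Replacing $o$ by $O$ in the size bounds that define light and local matrices, the rest of the proof is unchanged. This proves $G(F_n)=\Theta(n\log n)$ for all $n$, independently of \cite{OAI}.
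\end{Rem}

\section{Computing other transforms by way of the DFT}\label{sec:other}

A unitary circulant is a diagonal unitary conjugated by $F_n$. Theorem \ref{thm:main} therefore gives the following bound for cyclic convolution.

\begin{Cor}
Every unitary circulant of order $n$ is a product of at most $(1+o(1))\,n\log n$ gates on $\C^n$.
\end{Cor}

The sharp constant also extends to multivariate transforms, provided the number of variables is not too large.

\begin{Cor}
Let $N=n_1\cdots n_r\to\infty$, with each $n_i\ge2$ and $r=o(\log N)$. Then
\[
G(F_{n_1}\otimes\dots\otimes F_{n_r})=\left(\tfrac12+o(1)\right)N\log N .
\]
\end{Cor}

\begin{proof}
By theorem \ref{thm:main}, for each $\eta>0$ there is a constant $c$ such that $G(F_m)\le(\frac12+\eta)m\log m+cm$ for all $m\ge2$. Transforming one axis at a time costs at most $(\frac12+\eta)N\log N+crN$ gates. The lower bound is theorem \ref{thm:ailon}.
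\end{proof}

Our method does not settle the case of tensor powers of a fixed matrix, such as $F_3^{\otimes r}$. We also leave open whether the error term in theorem \ref{thm:main} can be reduced to $O(n)$, as it can for the TFT.

\end{document}
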